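# The Learnable Efficient Frontier of Multi-Asset Mean-Variance Portfolio Selection in Time-Varying Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well any learning algorithm can solve the continuous-time mean-variance (MV) problem with $n$ risky assets whose expected returns are unknown and vary in time. With known coefficients, the optimal Sharpe ratio satisfies $\ln(1+\mathrm{SR}^2)=KT$, where $K$ is the average profitability over the horizon $T$. We prove that, under learning, $KT$ is replaced by an explicit spectral functional $\Lambda$ of the two-time kernel of the market price of risk. A linear trend-following rule attains $\Lambda$ in expectation in every market with that kernel. No algorithm can guarantee more than $\Lambda+O(n^{-1/2}\ln n)(1+\Lambda)$, uniformly in the kernel, the horizon and the length of the training data. The upper bound rests on Gaussian reverse hypercontractivity. We also give an online algorithm that learns the rule without knowing the kernel or assuming stationarity. As applications, we compute exact minimax constants and quantify the loss from separating estimation and optimization.

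## 1 Introduction

The MV model of Markowitz (1952) ranks portfolios by the expectation and variance of terminal wealth. Its dynamic versions were solved by Li and Ng (2000) and Zhou and Li (2000), who take the market coefficients as known. In practice, expected returns are hard to estimate (Merton, 1980), and portfolios built from sample estimates perform poorly when there are many assets (DeMiguel et al., 2009).

One response is to improve the inputs, for instance by shrinkage (Jorion, 1986). Deng et al. (2026) compute the high-dimensional out-of-sample Sharpe ratio of a family of regularized multiperiod policies under constant moments. A second response is to model the uncertainty. Xiong and Zhou (2007), De Franco et al. (2019) and Bäuerle and MacKay (2026) solve MV problems with learning for a given prior on the drift. Pham et al. (2022) solve a robust problem whose solution is governed by the smallest risk premium in a convex ambiguity set.

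Reinforcement learning (RL) offers a third response, which is to learn the portfolio directly (Wang and Zhou, 2020). Huang et al. (2024) prove a sublinear Sharpe ratio regret for this approach, and Chen et al. (2026) obtain a nearly inverse-linear rate with a posterior-guided algorithm. Both guarantees concern constant coefficients.

Our starting point is Li et al. (2025), who consider many assets and time-varying coefficients. They divide the optimal portfolio into excess returns, the inverse covariance matrix and a scalar average profitability. They learn the excess return of each asset separately, and they argue that estimation and optimization pursue inconsistent objectives. Their convergence theorem concerns an iteration that uses the true coefficients, and their evidence about learning from prices is numerical.

This leaves a basic question open. When there are many assets and the drift keeps moving, the full-information optimum is out of reach. How much of it can be learned, and by which rule?

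The closest answer we know is that of Da et al. (2024), who find the best feasible one-period Sharpe ratio when many weak alphas are learned from past returns. In the dynamic problem, the investor learns while trading and can replicate any nonlinear payoff, including payoffs that put their losses on rare events. An upper bound must cover all of these.

We make three contributions.

1. We find the limit of learning for an arbitrary two-time kernel, horizon and training length, with an explicit non-asymptotic remainder (Theorem 2.1). The upper bound holds for all algorithms, whether model-based, model-free or randomized. To our knowledge, it is the first sharp limit of this kind for dynamic MV selection with an unknown time-varying drift.

2. We identify a rule that attains the limit. It applies one linear filter to each asset separately, so a decoupled design of the kind proposed by Li et al. (2025) is asymptotically minimax. Their average profitability must, however, be replaced by a smaller quantity (Theorem 3.2). Estimating first and optimizing afterwards loses almost nothing when signals are weak, but can lose a fixed fraction when they are strong (Theorem 3.3).

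3. We design an online policy gradient algorithm with a regret bound that needs no stationarity (Theorem 4.1). In Gaussian markets with a stationary random drift, it is asymptotically optimal among all algorithms.

Several ideas come from elsewhere. Matching a linear rule with a Gaussian prior goes back to Pinsker (1980). The weak-signal limit in Section 5.2 leads to the extremal problem of minimax signal detection (Ermakov, 1990). Reverse hypercontractivity is due to Borell (1982), and Liu et al. (2020) use it for converses in information theory. The performance of given linear trend rules is studied by Grebenkov and Serror (2014) and Sepp and Lucic (2026). Our regret analysis uses the argument of Zinkevich (2003).

Section 2 formulates the problem and states the main theorem. Section 3 develops its two halves and their consequences. Section 4 presents the online algorithm, Section 5 treats two classes of markets explicitly, and Section 6 concludes. Proofs are collected in the Appendices.

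## 2 Formulation of Problem

Prices are observed on $[-H,T]$. The interval $[-H,0]$, with $H\ge0$, is used for training, and $[0,T]$ is the investment horizon. The cumulative discounted returns of the $n$ risky assets follow
$$dR_t=(\mu(t)-r)\,dt+\Sigma(t)^{1/2}dB_t,$$
where $B$ is a standard Brownian motion and $\Sigma(t)$ is deterministic, continuous and positive definite. The quadratic variation of $R$ reveals $\Sigma(t)$ by time $t$. We therefore fix $\Sigma$ and work with the observable standardized returns
$$dY_t=\Sigma(t)^{-1/2}dR_t=\rho(t)\,dt+dB_t,\qquad \rho(t)=\Sigma(t)^{-1/2}(\mu(t)-r).$$

A *market* is a random element $\rho=(\rho^{(1)},\dots,\rho^{(n)})^\top$ of $L^2([-H,T];\mathbb R^n)$, independent of $B$, with $\mathrm E\int|\rho|^2dt<\infty$. The investor does not observe it. Deterministic markets correspond to the model of Li et al. (2025). We write $\mathbb P_\rho$ for the law given $\rho$, and $\mathbb Q$ for the law when $\rho=0$. These laws are all equivalent.

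### 2.1 Classical continuous-time MV model

Let $\Theta_t$ be the vector of discounted amounts held in the risky assets. Wealth satisfies $dW_t=\Theta_t^\top dR_t$ with $W_0=w^o$. The MV utility is $\mathrm E(W_T)-\gamma\mathrm{Var}(W_T)$, where $\gamma>0$. Following Li et al. (2025), we call
$$K=\frac1T\,\mathrm E\int_0^T|\rho(t)|^2dt$$
the average profitability.

**Lemma 2.1** (Zhou and Li, 2000). *If $\rho$ is deterministic and known, the optimal portfolio is*
$$\Theta_t=\Big(\frac{\tau}{2\gamma}-W_t\Big)\Sigma(t)^{-1/2}\rho(t),\qquad \tau=e^{KT}+2\gamma w^o. \tag{1}$$
*Its utility is $w^o+(e^{KT}-1)/(4\gamma)$, and its Sharpe ratio satisfies $\ln(1+\mathrm{SR}^2)=KT$.*

### 2.2 Learning algorithms

Let $\{\mathcal F_t\}$ be generated by $Y$ and by any auxiliary randomness independent of $(\rho,B)$. A *learning algorithm* is a predictable process $\Theta$ whose gain $G=W_T-w^o$ is conditionally $\mathbb Q$-integrable and satisfies
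$$\mathrm E_{\mathbb Q}(G\mid\mathcal F_0)=0. \tag{2}$$
This condition excludes doubling strategies. By the Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities, it holds whenever $\int_0^T\Theta_t^\top\Sigma\Theta_t\,dt$ has finite expectation under one $\mathbb P_\rho$. Our upper bounds use only (2), so they also cover exploratory wealth processes with independent exploration noise.

Performance is measured out of sample, given the true coefficients and the training data. Let $\mathrm E_0$ and $\mathrm{Var}_0$ be conditional on $(\rho,\mathcal F_0)$, and let $\mathrm{SR}=\mathrm E_0G/\sqrt{\mathrm{Var}_0G}$. Define
$$\mathcal S=\ln(1+\mathrm{SR}_+^2)=\max_{u\ge0}\big\{-\ln\mathrm E_0(1-uG)^2\big\}, \tag{3}$$
with $\mathcal S=0$ if $G=0$ or $\mathrm E_0G^2=\infty$. Maximizing over the scale of $G$ shows that the out-of-sample utility satisfies
$$\mathcal U:=\mathrm E_0W_T-\gamma\mathrm{Var}_0W_T\le w^o+\frac{e^{\mathcal S}-1}{4\gamma}. \tag{4}$$

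### 2.3 The learnable profitability of risky assets

The *kernel* of a market is
$$C(s,t)=\frac1n\,\mathrm E\big[\rho(s)^\top\rho(t)\big],\qquad s,t\in[-H,T].$$
Its diagonal is the current profitability per asset, and its other values measure how long profitable directions persist. We identify $C$ with a positive trace-class operator on $L^2[-H,T]$. Every such operator is the kernel of a *Gaussian market*, in which $\rho^{(1)},\dots,\rho^{(n)}$ are independent with law $\mathcal N(0,C)$.

Split $C$ into blocks, with $-$ for the training interval and $+$ for the investment horizon. Put
$$F_C=C_{+-}(I+C_{--})^{-1},\qquad M=F_CC_{-+},\qquad D=C_{++}-M\succeq0 .$$
Here $M$ is the part of the future drift that the training data predict linearly, and $D$ is the rest. Thus $KT=n\operatorname{tr}M+n\operatorname{tr}D$. When $H=0$, we have $M=0$ and $D=C$.

For $0\le v<1/2$ and $x\ge0$, let
$$\psi(v)=\ln(1-v)-\tfrac12\ln(1-2v),\qquad \phi(x)=\max_{0\le v<1/2}\{vx-\psi(v)\}.$$
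The derivative $\psi'(v)=v/[(1-v)(1-2v)]$ is increasing and convex. Its inverse is the concave function
$$g(x)=\phi'(x)=\frac{2x}{1+3x+\sqrt{1+6x+x^2}},$$
which is the maximizer above. It follows that $\phi(x)\sim x/2$ as $x\to\infty$, and that
$$\frac{x^2}{2(1+3x)}\le\frac{xg(x)}2\le\phi(x)\le\frac{x^2}2,\qquad \phi(tx)\le t^2\phi(x)\quad(t\ge1). \tag{5}$$

We define the *learnable profitability* by
$$\boxed{\ \Lambda(C)=n\operatorname{tr}M+n\operatorname{tr}\phi(D).\ } \tag{6}$$

**Theorem 2.1.** *Let $n\ge1$, $H\ge0$, $T>0$, and let $C$ be any kernel. Put $\Lambda=\Lambda(C)$, let $\alpha$ be the largest eigenvalue of $D$, and set*
$$\mathcal R=2\alpha\big(2+\ln(2+1/\alpha)\big),$$
*with $\mathcal R=0$ if $\alpha=0$.*

*(i) An explicit algorithm, which uses only $C$ and the observed prices, has $\mathrm E\mathcal S\ge\Lambda$ in every market with kernel $C$.*

*(ii) In the Gaussian market with kernel $C$, every learning algorithm has $\mathrm E\mathcal S\le\Lambda+\mathcal R$.*

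*(iii) We have $\alpha\le\min\{KT/n,\ 6\Lambda/n+\sqrt{2\Lambda/n}\}$. Consequently, for an absolute constant $c_0$,*
$$\Lambda\ \le\ \sup_{\text{algorithms}}\ \inf_{\text{markets with kernel }C}\mathrm E\mathcal S\ \le\ \Lambda+c_0\frac{\ln(2n)}{\sqrt n}(1+\Lambda). \tag{7}$$

*Proof.* Given in Appendix D, using the results of Section 3. ∎

Formula (6) says that profitability predicted by the training data is earned in full. An eigenvalue $x$ of $D$ has to be learned while trading, and yields only $\phi(x)$. This is about $x^2/2$ for a weak signal and $x/2$ for a strong one.

The remainder depends on a single eigenvalue. The theorem is therefore sharp up to an additive constant even for one asset and a long horizon, provided $\alpha$ stays bounded.

A remainder of order $\alpha$ is unavoidable. Let $H=0$ and $C=\alpha\,e\otimes e$ with $\|e\|=1$ and $n\alpha\to0$. In the Gaussian market, the gain $\int_0^Te\,dY^{(1)}$ has $\mathrm E\mathcal S\sim\alpha/2$, while $\Lambda=o(\alpha)$.

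## 3 The Optimal Portfolio Selection under Learning

In Section 3.1, we evaluate and optimize a family of linear policies. In Section 3.2, we compare the best of them with an arbitrary algorithm. Sections 3.3 and 3.4 give the consequences for the MV utility and for the separation principle.

### 3.1 Policy evaluation and policy optimization

A *linear policy* has two parameters. The first is a Hilbert–Schmidt operator $F:L^2[-H,0]\to L^2[0,T]$. The second is a positive trace-class operator $\Gamma$ on $L^2[0,T]$ with norm less than $1/2$. Both act on vector-valued functions component by component.

Put $b=\Gamma(I-\Gamma)^{-1}$. Since $b$ has norm less than one, the equation
$$k(t,s)=b(t,s)+\int_0^tk(t,v)b(v,s)\,dv,\qquad 0\le s\le t, \tag{8}$$
has a unique square-integrable solution. For any $\tau>2\gamma w^o$, the policy is
$$m(t)=\int_{-H}^0F(t,s)\,dY_s,\qquad \widehat\rho_t=m(t)+\int_0^tk(t,s)\big(dY_s+m(s)\,ds\big),$$
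$$\Theta_t=\Big(\frac\tau{2\gamma}-W_t\Big)\Sigma(t)^{-1/2}\widehat\rho_t. \tag{9}$$

If $\Sigma$ is constant, (9) has the form $(\frac{\tau}{2\gamma}-W_t)\Sigma^{-1}(\widehat\mu_t-r)$, where $\widehat\mu^{(i)}_t$ uses only the past returns of asset $i$. This is the three-part structure of Li et al. (2025).

In the next lemma, the norm and inner product are those of $L^2([0,T];\mathbb R^n)$.

**Lemma 3.1** (Policy evaluation). *Policy (9) is a learning algorithm. Its gain is $G=(\frac\tau{2\gamma}-w^o)(1-X)$, where $X>0$ and $\mathrm E_0X^2=e^{-\ell}$ with*
$$\ell=\|\rho\|^2-\big\langle\rho-m,(I-\Gamma)(\rho-m)\big\rangle-n\operatorname{tr}\psi(\Gamma). \tag{10}$$
*In particular, $\mathcal S\ge\ell$.*

*Proof.* Given in Appendix A. ∎

We call $\ell$ the *score* of the policy.

**Lemma 3.2** (Policy optimization).

*(i) The expected score depends on the market only through its kernel. It is an affine function $V(F,\Gamma;C)$ of $C$, and*
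$$\max_{F,\Gamma}V(F,\Gamma;C)=\Lambda(C).$$
*The maximum is attained at $F_C$ and $\Gamma_C=g(D)$.*

*(ii) If $C$ minimizes $\Lambda$ over a convex set $\mathcal C$ of kernels, then $V(F_C,\Gamma_C;C')\ge\Lambda(C)$ for every $C'\in\mathcal C$.*

*Proof.* Given in Appendix B. ∎

By part (ii), the kernel need not be known exactly. With $C$ the minimizer, (7) remains true when the infimum runs over all markets with kernel in $\mathcal C$.

### 3.2 The upper bound for all algorithms

Let $\ell_C$ be the score of $(F_C,\Gamma_C)$. The next theorem shows that another algorithm can exceed it noticeably only on an exponentially small set of drift paths.

**Theorem 3.1.** *In the Gaussian market with kernel $C$, every learning algorithm satisfies, for all integers $L\ge2$ and all $x\ge0$,*
$$\mathbb P\Big(\mathcal S>\ell_C+\frac2{L-1}+2\alpha x\ \Big|\ \mathcal F_0\Big)\le Le^{-x}\quad\text{a.s.}$$

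*Proof.* Given in Appendix C. ∎

Solving the Bayesian MV problem for the Gaussian prior does not give this result. For $H=0$, the Bayesian solution makes $X$ inversely proportional to the likelihood ratio of the mixture. It is the linear policy with $\Gamma=D(I+3D)^{-1}$, and its expected score is at most $KT/3$, whereas $\Lambda$ can be close to $KT/2$.

Instead, we tilt the joint law of the drift and the returns by $e^{\ell_C}X^2$. Under the tilted law, the squared correlations between drift and returns are the eigenvalues of $\Gamma_C$. They lie below $1/2$, which is exactly the range in which reverse hypercontractivity bounds the expected reciprocal of a posterior probability. A quantile argument then handles the dependence on $\rho$ of the best multiplier $u$ in (3).

### 3.3 Deterministic markets and the MV utility

Call $\mathcal E$ a *quadratic characteristic* if
$$\mathcal E(\rho)=\sum_{i=1}^n\sum_{k\ge1}\langle\rho^{(i)},h_k\rangle^2$$
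for some $h_k\in L^2[-H,T]$. Examples are the profitability of a subinterval and the roughness $\int|\rho'|^2dt$. In a deterministic market with kernel $C$, its value is $\bar{\mathcal E}=n\sum_k\langle h_k,Ch_k\rangle$. Put
$$\epsilon=\mathcal R+\sqrt{8\Lambda^2/n+4\alpha\Lambda}.$$
By Theorem 2.1(iii), $\epsilon=O(n^{-1/4})(1+\Lambda)$ with an absolute constant.

**Theorem 3.2.** *Let $0<\delta<1$.*

*(i) Use the policy $(F_C,\Gamma_C)$ with $\tau=e^{\Lambda-\epsilon/\delta}+2\gamma w^o$. In every deterministic market with kernel $C$, with probability at least $1-\delta$,*
$$\mathcal U\ge w^o+\frac{e^{\Lambda-\epsilon/\delta}-1}{4\gamma}.$$

*(ii) Fix quadratic characteristics $\mathcal E_1,\dots,\mathcal E_J$ with finite $\bar{\mathcal E}_j$. For every algorithm there is a deterministic market, with components in the closed range of $C$, such that*
$$|\mathcal E_j(\rho)-\bar{\mathcal E}_j|\le2\sqrt{J/n}\;\bar{\mathcal E}_j\quad(j\le J),\qquad \mathrm E(\mathcal S-\Lambda)_+\le2\epsilon .$$
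*In this market, with probability at least $1-\delta$,*
$$\mathcal U\le w^o+\frac{e^{\Lambda+2\epsilon/\delta}-1}{4\gamma}.$$

*Proof.* Given in Appendix E. ∎

Thus, up to these errors, Lemma 2.1 remains valid under learning once $KT$ is replaced by $\Lambda$, both in the utility and in $\tau$.

### 3.4 The separation principle

The choice $(F,\Gamma)=(F_C,0)$ forms the best linear forecast from the training data and substitutes it into the feedback form (1). One may also update such an estimate during trading.

**Theorem 3.3.**

*(i) In every market with kernel $C$, the policy $(F_C,0)$ has $\mathrm E\mathcal S\ge\Lambda-(KT)^2/(2n)$.*

*(ii) Let $H=0$, and consider a sequence of deterministic markets with $KT\to\infty$. Let $\widehat\rho_t=\int_0^tk(t,s)\,dY_s$, where $k$ is any deterministic square-integrable matrix kernel for which*
$$\mathrm E\int_0^T|\widehat\rho_t-\rho(t)|^2dt=o(KT).$$
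*Then the portfolio (9) built from $\widehat\rho$ has $\mathcal S\le(3/7+o(1))KT$.*

*Proof.* Given in Appendix F. ∎

If $KT=o(\sqrt n)$, part (i) and Theorem 2.1 show that no RL algorithm improves the worst-case guarantee of the two-step method by more than $o(1)$.

Now let $H=0$, let $\rho$ be constant, and let $KT/n\to\infty$. Then $\Lambda=n\phi(KT/n)\sim KT/2$. The Kalman–Bucy estimate $K(Y_t-Y_0)/(n+Kt)$ has integrated squared error $n\ln(1+KT/n)=o(KT)$. By part (ii), it loses asymptotically at least one seventh of the attainable value, as does every other consistent linear estimate of this form.

## 4 Online Algorithm Design

We now learn the linear policy without knowing the kernel. One price history is observed on $[-H,NT]$. Period $j=1,\dots,N$ starts at $t_j=(j-1)T$ and is a separate MV problem with performance $\mathcal S_j$. Let $C_j$ be the kernel of $\rho(t_j+\cdot)$ on $[-H,T]$. These kernels may all differ.

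Choose orthonormal functions $f=(f_1,\dots,f_{d_0})^\top$ on $[-H,0]$ and $e=(e_1,\dots,e_{d_1})^\top$ on $[0,T]$. Normalized indicators of months and days are one example. Let $\Pi$ be the projection onto their span. The data of period $j$ are
$$\mathsf x_j=\int_{-H}^0f(s)\,dY_{t_j+s}^\top\in\mathbb R^{d_0\times n},\qquad \mathsf y_j=\int_0^Te(s)\,dY_{t_j+s}^\top\in\mathbb R^{d_1\times n}.$$

In these bases, $F$ and $\Gamma$ are matrices. The substitution $P=(I-\Gamma)F$ makes the score jointly concave. It has the observable unbiased estimate
$$\widehat\ell_j(P,\Gamma)=\operatorname{tr}\Big[\Gamma(\mathsf y_j\mathsf y_j^\top-nI)+2P\mathsf x_j\mathsf y_j^\top-(I-\Gamma)^{-1}P\mathsf x_j\mathsf x_j^\top P^\top-n\psi(\Gamma)\Big]. \tag{11}$$

Assume that $\mathrm E|\rho(t)|^4\le\bar A^2$ for all $t$. For a deterministic market, this says that the current profitability never exceeds $\bar A$. Choose $\nu$ with $\max\{\bar A(H+T),d_0\}\le\nu n$, and put
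$$\kappa=\bar AT/n,\qquad \sigma^2=n^2\kappa+nd_1(d_0+d_1),$$
$$\mathcal D=\big\{(P,\Gamma):\ \|P\|_{\rm F}^2\le\kappa,\ \|\Gamma\|_{\rm F}^2\le\kappa,\ 0\preceq\Gamma\preceq g(\nu)I\big\}.$$

---

**Algorithm 1.** The Online Learning Process of the Linear Policy

**Input:** The functions $f,e$; the set $\mathcal D$; the step size $\eta=\sigma^{-1}\sqrt{\kappa/N}$.

**Output:** The portfolio in each of the $N$ periods.

**Procedure:** Start with $P=0$ and $\Gamma=0$. For $j=1,\dots,N$:

1. Set $F=(I-\Gamma)^{-1}P$ and $\mathsf m_j=F\mathsf x_j$.
2. Trade by (9), with any target $\tau/(2\gamma)>W_{t_j}$, and observe $\mathsf y_j$.
3. Compute the gradient of (11),
$$\nabla_j=\Big(2(\mathsf y_j-\mathsf m_j)\mathsf x_j^\top,\ \ \mathsf y_j\mathsf y_j^\top-nI-\mathsf m_j\mathsf m_j^\top-n\psi'(\Gamma)\Big).$$
4. Replace $(P,\Gamma)$ by the Euclidean projection of $(P,\Gamma)+\eta\nabla_j$ onto $\mathcal D$.

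---

The number of parameters does not depend on $n$. Once returns are standardized, the cost of an update is linear in $n$.

**Theorem 4.1.**

*(i) Let $\bar C=\Pi\big(N^{-1}\sum_jC_j\big)\Pi$. With a constant $c_\nu$ depending only on $\nu$, Algorithm 1 satisfies*
$$\frac1N\sum_{j=1}^N\mathrm E\mathcal S_j\ \ge\ \Lambda(\bar C)-c_\nu\sqrt{\frac{\bar AT\,\big(\bar AT+d_1(d_0+d_1)\big)}N}.$$

*(ii) Fix $T$. Let the $\rho^{(i)}$ be independent centered stationary Gaussian processes with a fixed, continuous, nonzero covariance function. For every $\delta>0$, there are $H,f,e,n_0,N_0$ with the following property. For all $n\ge n_0$ and $N\ge N_0$, the value of $N^{-1}\sum_j\mathrm E\mathcal S_j$ under Algorithm 1 is at least $1-\delta$ times its value under any learning algorithm, even one that knows the covariance function.*

*Proof.* Given in Appendix G. ∎

The bound in (i) involves the total profitability and has no further dependence on the number of assets. The cost of dimension appears in $\Lambda$ itself.

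## 5 Case Study

For a set $\mathcal M$ of deterministic markets, write
$$\mathcal V(\mathcal M)=\sup_{\text{algorithms}}\ \inf_{\rho\in\mathcal M}\mathrm E\mathcal S .$$
In this section, $K$ is a known lower bound on the average profitability. In both cases below, the convex hull of $\mathcal M$ contains $\rho=0$, so the whole value comes from learning.

### 5.1 The stationary market case

**Theorem 5.1.** *Let $\mathcal M$ consist of the constant vectors $\rho$ with $|\rho|^2\ge K$, and put*
$$\Lambda_K=\frac{K^2HT}{n+KH}+n\,\phi\Big(\frac{KT}{n+KH}\Big).$$
*Then $\Lambda_K\le\mathcal V(\mathcal M)\le\Lambda_K+O(n^{-1/4})(1+\Lambda_K)$ as $n\to\infty$, uniformly in $K$, $H$ and $T$.*

*Proof.* Given in Appendix H. ∎

For fixed $K$ and $T$, the learnable fraction of $KT$ is about $KH/(n+KH)$. Earning a fixed fraction therefore requires a training period proportional to $n$.

Theorem 2.1 is already informative at practical sizes. Take $n=340$, $H=12$ and $T=1/12$, as in the largest data set of Li et al. (2025), and let $K=1$. Then $\Lambda\approx0.0029$ and $\mathcal R\approx0.0049$, while $KT\approx0.083$. In the corresponding Gaussian market, the linear policy earns at least $3.4\%$ of the full-information value, and no algorithm earns $10\%$.

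### 5.2 The time-varying market case

Let $H=0$. Let $\mathcal M(K,\omega)$ consist of the absolutely continuous paths with
$$\frac1T\int_0^T|\rho|^2dt\ge K,\qquad \frac1T\int_0^T|\rho'|^2dt\le\omega^2K .$$
The parameter $\omega$ limits the speed at which the profitable direction changes.

**Theorem 5.2.** *Suppose that $n\to\infty$, $\omega T\to\infty$ and $K/(n\omega)\to0$, while $K^2T/(n\omega)$ stays bounded away from zero. Then*
$$\mathcal V\big(\mathcal M(K,\omega)\big)\sim\frac{3\pi}{5\sqrt5}\,\frac{K^2T}{n\omega}.$$
*This value is attained asymptotically by the linear policy whose $\Gamma$ has eigenfunctions $\cos(\pi jt/T)$, $j\ge0$, and eigenvalues*
$$\frac{3\pi K}{2\sqrt5\,n\omega}\Big(1-\frac{(\pi j/T)^2}{5\omega^2}\Big)_+ .$$

*Proof.* Given in Appendix H. ∎

The best guaranteed Sharpe ratio is of order one when $K$ is of order $\sqrt{n\omega/T}$, and it diverges above that level. This happens although the drift cannot be estimated. In the Gaussian markets used in the proof, all eigenvalues of $C$ tend to zero, so every estimator has asymptotically at least the mean squared error of the estimate $0$.

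## 6 Conclusion

For an investor who must learn a time-varying drift, the efficient frontier is governed by the learnable profitability $\Lambda$. A decoupled linear rule attains it, no algorithm guarantees appreciably more, and the rule can be learned online by gradient ascent.

The results have definite limits. The upper bound is a worst case over markets with a given kernel, so additional structure, such as sparsity or a known profitable direction, can help. We assume continuous observation, frictionless trading and a drift independent of the price noise. Theorem 4.1 concerns the Sharpe ratio and does not calibrate $\tau$ in each period. Discrete observations, under which the covariance matrix must also be learned, and trading constraints remain to be studied.

## A The Proof of Lemma 3.1

Condition on $(\rho,\mathcal F_0)$, so that $m$ is fixed. Take an orthonormal basis $(e_j)$ of $L^2([0,T];\mathbb R^n)$ consisting of eigenvectors of $\Gamma$, with eigenvalues $g_j$. Each eigenvalue of the scalar operator appears $n$ times. Let $m_j$ and $\rho_j$ be the coordinates of $m$ and $\rho$, and put
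$$a_j=\frac{g_j}{1-2g_j},\qquad y_j=\int_0^Te_j^\top dY,\qquad z_j=y_j+m_j,\qquad \Delta_j=\rho_j-m_j .$$
Under $\mathbb P_\rho$, the $y_j$ are independent $\mathcal N(\rho_j,1)$ variables. They generate the returns on $[0,T]$. Define
$$X=\prod_j\sqrt{1+a_j}\,\exp\Big(-\frac{a_jz_j^2}2-m_jy_j-\frac{m_j^2}2\Big). \tag{12}$$
Since $\sum a_j$ and $\sum m_j^2$ are finite, the product converges almost surely to a positive limit. Its partial products are at most a constant times $\exp(-\sum_{j\le k}m_jy_j)$. They are therefore bounded in every $L^p(\mathbb P_\rho)$, and we may integrate factor by factor.

**1. Two changes of measure.** The $j$-th factor of (12), multiplied by $e^{-y_j^2/2}$, equals $\sqrt{1+a_j}\,e^{-(1+a_j)z_j^2/2}$. Hence $\mathrm E_{\mathbb Q}X=1$, and
$$\text{under }X\,d\mathbb Q,\text{ the }z_j\text{ are independent }\mathcal N\Big(0,\frac1{1+a_j}\Big). \tag{13}$$
Completing the square gives
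$$-a_jz_j^2-2m_jy_j-m_j^2-\frac{(y_j-\rho_j)^2}2=-\frac{1+2a_j}2\Big(z_j-\frac{\Delta_j}{1+2a_j}\Big)^2-\rho_j^2+(1-g_j)\Delta_j^2 .$$
Also $\ln[(1+a_j)/\sqrt{1+2a_j}]=\psi(g_j)$. Hence $\mathrm E_0X^2=e^{-\ell}$, and
$$\text{under }e^{\ell}X^2d\mathbb P_\rho,\text{ the }z_j\text{ are independent }\mathcal N\Big(\frac{\Delta_j}{1+2a_j},\frac1{1+2a_j}\Big). \tag{14}$$

**2. Replication.** Let $dZ_t=dY_t+m(t)dt$, $a=\Gamma(I-2\Gamma)^{-1}$ and $X_t=\mathrm E_{\mathbb Q}(X\mid\mathcal F_t)$. The exponent in (12) is a quadratic Wiener functional bounded above by a Gaussian variable. Thus $X$ has the square-integrable Malliavin derivative
$$-X\Big(m(t)+\int_0^Ta(t,s)\,dZ_s\Big).$$
The Clark–Ocone formula (Nualart, 2006) states that the integrand of $X_t$ is the conditional expectation of this derivative. By Bayes' rule,
$$dX_t=-X_t\Big(m(t)+\mathrm E_{X\mathbb Q}\Big[\int_0^Ta(t,s)\,dZ_s\,\Big|\,\mathcal F_t\Big]\Big)^\top dY_t .$$
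By (13), the components of $dZ$ under $X\,d\mathbb Q$ are independent centered Gaussian noises with covariance $(I+a)^{-1}=I-b$. Since $a(I-b)=b$, the normal equations for the conditional expectation are exactly (8). Thus $dX_t=-X_t\widehat\rho_t^\top dY_t$.

Under (9), the process $\frac\tau{2\gamma}-W_t$ solves the same linear equation. This gives the formula for $G$, and (2) follows from $\mathrm E_{\mathbb Q}X=1$. Taking $u=(\frac\tau{2\gamma}-w^o)^{-1}$ in (3) gives $\mathcal S\ge\ell$. ∎

## B The Proof of Lemma 3.2

(i) Since $\rho$ and $B$ are independent, the second-moment operator of $\rho^{(i)}-m^{(i)}$ on $[0,T]$, averaged over $i$, is
$$D_F=C_{++}-FC_{-+}-C_{+-}F^\top+F(I+C_{--})F^\top .$$
By (10),
$$V(F,\Gamma;C)=n\operatorname{tr}\big[C_{++}-(I-\Gamma)D_F-\psi(\Gamma)\big], \tag{15}$$
which is affine in $C$. Moreover,
$$D_F=D+(F-F_C)(I+C_{--})(F-F_C)^\top\succeq D .$$
Hence $V\le n\operatorname{tr}M+n\operatorname{tr}[\Gamma D-\psi(\Gamma)]$. By von Neumann's trace inequality and the definition of $\phi$, the last trace is at most $\operatorname{tr}\phi(D)$. Both inequalities are equalities at $(F_C,g(D))$.

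(ii) Let $C_t=(1-t)C+tC'$ for $0<t\le1$, and let $(F_t,\Gamma_t)$ be its optimal policy. By minimality and (i),
$$\Lambda(C)\le\Lambda(C_t)\le(1-t)\Lambda(C)+tV(F_t,\Gamma_t;C').$$
So $V(F_t,\Gamma_t;C')\ge\Lambda(C)$.

As $t\to0$, we have $F_t\to F_C$ in Hilbert–Schmidt norm and $\Gamma_t\to\Gamma_C$ in operator norm. The term of (15) containing $D_F$ therefore converges. Fatou's lemma, applied to the eigenvalues, gives $\operatorname{tr}\psi(\Gamma_C)\le\liminf\operatorname{tr}\psi(\Gamma_t)$. Hence $V(F_C,\Gamma_C;C')\ge\Lambda(C)$. ∎

## C The Proof of Theorem 3.1

The proof has three parts.

**1. Reverse hypercontractivity.** Borell (1982) proves the following. Let $\xi,\xi'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $\varrho I$. If $q<p<1$ and $\varrho^2\le(1-p)/(1-q)$, then every $f\ge0$ satisfies
$$\big\|\mathrm E[f(\xi)\mid\xi']\big\|_q\ge\|f(\xi)\|_p .$$

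We need the following consequence. Let $(\xi_j,\zeta_j)_{j\ge1}$ be independent jointly Gaussian pairs of standard variables, with squared correlations at most $\alpha/(1+2\alpha)$. Then every $\mathcal A\in\sigma(\xi)$ of positive probability satisfies
$$\mathrm E\frac1{\mathbb P(\mathcal A\mid\zeta)}\le\mathbb P(\mathcal A)^{-(1+2\alpha)}. \tag{16}$$

This is trivial for $\alpha=0$. Otherwise take $q=-1$, $p=1/(1+2\alpha)$ and $\varrho^2=\alpha/(1+2\alpha)$. Let $\xi'$ have correlation $\varrho$ with $\xi$ in every coordinate. Apply Borell's inequality to $f_d=\mathbb P(\mathcal A\mid\xi_1,\dots,\xi_d)$. Since $0\le f_d\le1$, we have $\mathrm Ef_d^p\ge\mathbb P(\mathcal A)$. Also
$$\mathrm E[f_d\mid\xi']=\mathbb P(\mathcal A\mid\xi'_1,\dots,\xi'_d)\to\mathbb P(\mathcal A\mid\xi')\quad\text{a.s.}$$
Fatou's lemma gives (16) with $\xi'$ in place of $\zeta$.

We can realize $\zeta$ by scaling the coordinates of $\xi'$ and adding independent noise. Then $\mathbb P(\mathcal A\mid\zeta)=\mathrm E[\mathbb P(\mathcal A\mid\xi')\mid\zeta]$, and Jensen's inequality gives (16).

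**2. The tilted law.** Use the policy $(F_C,\Gamma_C)$. In the Gaussian market, $\rho^{(i)}-m^{(i)}$ on $[0,T]$ is uncorrelated with the training returns, because $F_C(I+C_{--})=C_{+-}$. These errors are therefore independent of $\mathcal F_0$ and of each other, with law $\mathcal N(0,D)$.

Condition on $\mathcal F_0$ from now on. Averaging $G$ over the remaining auxiliary randomness preserves (2). By Jensen's inequality in (3), it does not decrease $\mathcal S$. We may thus assume that $G$ is a function of $y=(y_j)$ with $\mathrm E_{\mathbb Q}G=0$. Then $\mathcal S$ and $\ell_C$ are functions of $\rho$ restricted to $[0,T]$.

Take the basis of Appendix A to consist of eigenvectors of $D$, with eigenvalues $x_j$. Write $\Delta_j=\sqrt{x_j}\,\xi_j$, where $\xi$ is a standard Gaussian sequence. Since $g_j=g(x_j)$,
$$x_j=\psi'(g_j)=\frac{a_j(1+2a_j)}{1+a_j},\qquad\text{so}\qquad a_j\le x_j\le\alpha .$$

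Define a law $\widetilde{\mathbb P}$ under which $\xi$ keeps its distribution and, given $\xi$, the sequence $y$ has law $e^{\ell_C}X^2d\mathbb P_\rho$. By (14), the pairs $(\xi_j,z_j)$ are then independent, centered and Gaussian, with
$$\mathrm{Var}(z_j)=\frac{x_j}{(1+2a_j)^2}+\frac1{1+2a_j}=\frac1{1+a_j},$$
$$\mathrm{Corr}(\xi_j,z_j)^2=\frac{x_j(1+a_j)}{(1+2a_j)^2}=\frac{a_j}{1+2a_j}\le\frac\alpha{1+2\alpha}.$$
The second line shows that (16) applies under $\widetilde{\mathbb P}$, with conditioning on $y$. The first line and (13) show that the law of $y$ under $\widetilde{\mathbb P}$ is $X\,d\mathbb Q$. Hence, for every constant $u\ge0$,
$$\widetilde{\mathrm E}\,\frac{(1-uG)_+}X=\mathrm E_{\mathbb Q}(1-uG)_+\ge1 . \tag{17}$$

**3. The multiplier.** Put $s=\frac2{L-1}+2\alpha x$ and $\mathcal A=\{\mathcal S>\ell_C+s\}\in\sigma(\xi)$. Suppose that $\mathcal A$ has probability $\delta>0$.

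Let $u(\rho)=(\mathrm E_0G)_+/\mathrm E_0G^2$ be the maximizer in (3), taken to be zero if $\mathrm E_0G^2$ is zero or infinite. Put $U=|1-u(\rho)G|/X$. Then $\widetilde{\mathrm E}[U^2\mid\xi]=e^{\ell_C-\mathcal S}$, so
$$\widetilde{\mathrm E}[U^2\mathbf 1_{\mathcal A}]\le e^{-s}\delta. \tag{18}$$

The law of $\xi$ has no atoms. We can therefore split $\mathcal A$ into sets $\mathcal A_1,\dots,\mathcal A_L\in\sigma(\xi)$ of probability $\delta/L$ each, ordered by the value of $u(\rho)$. Thus there are constants $u_1,\dots,u_{L-1}\ge0$ such that $u(\rho)\le u_l$ on $\mathcal A_l$ and $u(\rho)\ge u_l$ on $\mathcal A_{l+1}$. Define
$$h=\sum_{l=1}^L\frac{\mathbf 1_{\mathcal A_l}}{\widetilde{\mathbb P}(\mathcal A_l\mid y)} .$$
By (16), the denominators are almost surely positive, and
$$\widetilde{\mathrm E}h^2=\sum_{l=1}^L\widetilde{\mathrm E}\frac1{\widetilde{\mathbb P}(\mathcal A_l\mid y)}\le L(L/\delta)^{1+2\alpha}. \tag{19}$$

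Consider the disjoint events
$$\mathcal B_l=\big(\mathcal A_l\cap\{G\ge0\}\big)\cup\big(\mathcal A_{l+1}\cap\{G<0\}\big),\qquad l=1,\dots,L-1 .$$
On $\mathcal B_l$ we have $u(\rho)G\le u_lG$, so $U\ge(1-u_lG)_+/X$. Since $G$ is a function of $y$, we also have $\widetilde{\mathrm E}[h\mathbf 1_{\mathcal B_l}\mid y]=1$. By (17), it follows that $\widetilde{\mathrm E}[Uh\mathbf 1_{\mathcal B_l}]\ge1$.

Sum over $l$ and apply the Cauchy–Schwarz inequality with (18) and (19):
$$(L-1)^2\le\widetilde{\mathrm E}[U^2\mathbf 1_{\mathcal A}]\ \widetilde{\mathrm E}h^2\le e^{-s}L^2(L/\delta)^{2\alpha}.$$
Since $\ln\frac L{L-1}<\frac1{L-1}$, this gives $2\alpha x<2\alpha\ln(L/\delta)$. For $\alpha=0$ this is impossible, so $\mathcal A$ is null. For $\alpha>0$ it gives $\delta\le Le^{-x}$. ∎

## D The Proof of Theorem 2.1

Part (i) follows from Lemmas 3.1 and 3.2(i).

For (ii), integrate the tail bound of Theorem 3.1:
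$$\mathrm E(\mathcal S-\ell_C)_+\le\frac2{L-1}+2\alpha\int_0^\infty\min\{1,Le^{-x}\}\,dx=\frac2{L-1}+2\alpha(1+\ln L).$$
Take $L=1+\lceil1/\alpha\rceil$, or let $L\to\infty$ if $\alpha=0$. This gives
$$\mathrm E(\mathcal S-\ell_C)_+\le\mathcal R. \tag{20}$$
Since $\mathrm E\ell_C=\Lambda$, part (ii) follows.

For (iii), first note that $\alpha\le\operatorname{tr}C_{++}=KT/n$. Next, (5) gives
$$\frac\Lambda n\ge\phi(\alpha)\ge\frac{\alpha^2}{2(1+3\alpha)}.$$
Solving this quadratic inequality yields
$$\alpha\le6\Lambda/n+\sqrt{2\Lambda/n}\le7n^{-1/2}(1+\Lambda).$$
As $\mathcal R$ increases with $\alpha$, we obtain $\mathcal R\le14n^{-1/2}\big(2+\ln(2+\sqrt n)\big)(1+\Lambda)$. This proves (7). ∎

## E The Proof of Theorem 3.2

We first bound the variance of $\ell_C$. In the Gaussian market, $\ell_C$ is a constant plus the sum over $i$ of the independent variables
$$\|m^{(i)}\|^2+2\langle m^{(i)},\Delta^{(i)}\rangle+\langle\Delta^{(i)},\Gamma_C\Delta^{(i)}\rangle .$$
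Here $m^{(i)}\sim\mathcal N(0,M)$ and $\Delta^{(i)}\sim\mathcal N(0,D)$ are independent, so the three terms are uncorrelated. By (5), $\operatorname{tr}(\Gamma_CD)\le2\operatorname{tr}\phi(D)$. Therefore
$$\mathrm{Var}(\ell_C)=n\operatorname{tr}\big[2M^2+4MD+2(\Gamma_CD)^2\big]\le8\Lambda^2/n+4\alpha\Lambda. \tag{21}$$

Given $\rho$, the score (10) is quadratic in the training noise, and
$$\mathrm{Var}(\ell_C\mid\rho)=2n\big\|F_C^\top(I-\Gamma_C)F_C\big\|_{\rm HS}^2+4\sum_i\big\|F_C^\top(I-\Gamma_C)(\rho^{(i)}_+-F_C\rho^{(i)}_-)\big\|^2 .$$
The expectation of this expression is the same in all markets with kernel $C$. In the Gaussian market, it is at most $\mathrm{Var}(\ell_C)$. Hence the bound in (21) also holds in every deterministic market with kernel $C$.

(i) Put $\Lambda'=\Lambda-\epsilon/\delta$. Since $\mathrm E|\ell_C-\Lambda|\le\epsilon$, Markov's inequality gives $\ell_C\ge\Lambda'$ with probability at least $1-\delta$. Let $c=e^{\Lambda'}/(2\gamma)$, so that $G=c(1-X)$. On that event,
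$$\mathcal U-w^o=c-\gamma c^2e^{-\ell_C}+\gamma(c\,\mathrm E_0X)^2-c\,\mathrm E_0X\ \ge\ c-\gamma c^2e^{-\Lambda'}-\frac1{4\gamma}=\frac{e^{\Lambda'}-1}{4\gamma}.$$

(ii) In the Gaussian market, (20) and (21) give $\mathrm E(\mathcal S-\Lambda)_+\le\epsilon$. A quadratic characteristic has mean $\bar{\mathcal E}$ and variance
$$2n\sum_{k,l}\langle h_k,Ch_l\rangle^2\le2\bar{\mathcal E}^2/n .$$
By Chebyshev's inequality, the $J$ required inequalities hold together with probability at least $1/2$. The components of $\rho$ lie in the closed range of $C$ almost surely. Some path with all these properties therefore has $\mathrm E[(\mathcal S-\Lambda)_+\mid\rho]\le2\epsilon$. Markov's inequality and (4) give the utility bound. ∎

## F The Proof of Theorem 3.3

(i) By (15), $V(F_C,0;C)=n\operatorname{tr}M$. By (5),
$$n\operatorname{tr}\phi(D)\le\tfrac n2(\operatorname{tr}D)^2\le(KT)^2/(2n).$$

(ii) The gain is a positive multiple of $1-X$, where
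$$\ln X=-\int_0^T\widehat\rho^\top dY-\frac12\int_0^T|\widehat\rho|^2dt .$$
Fix $0<c\le1$. Under $\mathbb P_{c\rho}$, linearity gives
$$\mathrm E\|\widehat\rho-c\rho\|^2=c^2\|k\rho-\rho\|^2+\|k\|_{\rm HS}^2=o(KT).$$
The stochastic integrals of $\widehat\rho$ and $\rho$ against the noise have variance $O(KT)$. Hence, in $\mathbb P_{c\rho}$-probability,
$$\frac{\ln X}{KT}\to-\frac{3c^2}2,\qquad \frac1{KT}\ln\frac{d\mathbb P_\rho}{d\mathbb P_{c\rho}}\to-\frac{(1-c)^2}2 .$$

Fix a small $\delta>0$ and put $v=e^{-(3/98+\delta)KT}$. The case $c=1/7$ shows that eventually
$$\mathbb P_\rho(X\ge v)\ge\tfrac12e^{-(18/49+\delta)KT}.$$
The case $c=1$ shows that eventually $\mathbb P_\rho(X\le v/2)\ge1/2$. Comparing two independent copies of $X$ gives
$$\mathrm{Var}_0X\ge\frac{v^2}4\,\mathbb P_\rho(X\ge v)\,\mathbb P_\rho(X\le v/2)\ge\frac1{16}e^{-(3/7+3\delta)KT}.$$
Since $\mathrm E_0(1-X)\le1$, we have $\mathrm{SR}_+^2\le1/\mathrm{Var}_0X$. Letting $\delta\to0$ finishes the proof. ∎

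## G The Proof of Theorem 4.1

(i) Write $\mathsf x_j=\bar{\mathsf x}_j+\mathsf w_j$ and $\mathsf y_j=\bar{\mathsf y}_j+\mathsf z_j$, where the bars denote the drift parts. The matrices $\mathsf w_j$ and $\mathsf z_j$ have independent standard Gaussian entries, and $\mathsf z_j$ is independent of $(\rho,\mathcal F_{t_j})$.

Substituting $\mathsf m_j=(I-\Gamma)^{-1}P\mathsf x_j$ into (10) shows that the score in period $j$ equals $\mathrm E[\widehat\ell_j(P,\Gamma)\mid\rho,\mathcal F_{t_j}]$. This also holds for the $\mathcal F_{t_j}$-measurable parameter $\vartheta_j$ used by the algorithm. Thus $\mathrm E\mathcal S_j\ge\mathrm E\widehat\ell_j(\vartheta_j)$.

**1. The comparator.** Let $(F^*,\Gamma^*)$ be optimal for $\bar C$, and put $\vartheta^*=((I-\Gamma^*)F^*,\Gamma^*)$. The operators $M$ and $D$ of $\bar C$ have traces at most $\kappa\le\nu$. We have $F^*F^{*\top}\preceq M$ and $g(x)^2\le x$, so $\vartheta^*\in\mathcal D$. The score of this policy depends on the drift only through its projection by $\Pi$. Since $V$ is affine,
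$$\frac1N\sum_j\mathrm E\widehat\ell_j(\vartheta^*)=V(F^*,\Gamma^*;\bar C)=\Lambda(\bar C).$$

**2. Concavity.** The function $\operatorname{tr}\psi(\Gamma)$ is convex. So is
$$\operatorname{tr}\big[(P\mathsf x)^\top(I-\Gamma)^{-1}P\mathsf x\big]=\max_{\mathsf m}\operatorname{tr}\big[2\mathsf m^\top P\mathsf x-\mathsf m^\top(I-\Gamma)\mathsf m\big],$$
being a maximum of affine functions of $(P,\Gamma)$. Hence $\widehat\ell_j$ is concave. Projection onto $\mathcal D$ does not increase distances, so
$$\|\vartheta_{j+1}-\vartheta^*\|^2\le\|\vartheta_j-\vartheta^*\|^2-2\eta\big(\widehat\ell_j(\vartheta^*)-\widehat\ell_j(\vartheta_j)\big)+\eta^2\|\nabla_j\|^2 .$$
Summing and using $\|\vartheta^*\|^2\le2\kappa$, we get
$$\sum_j\big(\widehat\ell_j(\vartheta^*)-\widehat\ell_j(\vartheta_j)\big)\le\frac\kappa\eta+\frac\eta2\sum_j\|\nabla_j\|^2. \tag{22}$$

**3. The gradients.** We drop the index $j$, and $\lesssim$ hides constants depending only on $\nu$. The inequalities of Bessel and Jensen give
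$$\mathrm E\|\bar{\mathsf x}\|_{\rm F}^4\le(\bar AH)^2\lesssim n^2,\qquad \mathrm E\|\bar{\mathsf y}\|_{\rm F}^4\le(n\kappa)^2 .$$
The Gaussian matrix $\mathsf w$ satisfies $\mathbb P(\|\mathsf w\|_{\rm op}>\sqrt n+\sqrt{d_0}+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence $\mathrm E\|\mathsf x\|_{\rm op}^4\lesssim n^2$. Since $\|\mathsf m\|_{\rm F}\le2\sqrt\kappa\,\|\mathsf x\|_{\rm op}$, we also have $\mathrm E\|\mathsf m\|_{\rm F}^4\lesssim(n\kappa)^2$.

Now use the Cauchy–Schwarz inequality, $\kappa\le\nu$, and $\psi'(v)\lesssim v$ on $[0,g(\nu)]$. They give
$$\mathrm E\|(\bar{\mathsf y}-\mathsf m)\mathsf x^\top\|_{\rm F}^2+\mathrm E\|\bar{\mathsf y}\bar{\mathsf y}^\top-\mathsf m\mathsf m^\top\|_{\rm F}^2+\mathrm E\|n\psi'(\Gamma)\|_{\rm F}^2\lesssim n^2\kappa .$$
The independence of $\mathsf z$ gives
$$\mathrm E\|\mathsf z\mathsf x^\top\|_{\rm F}^2\lesssim nd_0d_1,\qquad \mathrm E\|\bar{\mathsf y}\mathsf z^\top\|_{\rm F}^2\le d_1n\kappa,\qquad \mathrm E\|\mathsf z\mathsf z^\top-nI\|_{\rm F}^2=nd_1(d_1+1).$$
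Thus $\mathrm E\|\nabla_j\|^2\lesssim\sigma^2$, and the expectation of (22) is $\lesssim\sigma\sqrt{\kappa N}$. Since $\sigma^2\kappa=\bar AT(\bar AT+d_1(d_0+d_1))$, part (i) follows.

(ii) Let $n\lambda_h$ be the learnable profitability with training length $h$. The number $\lambda_h$ is positive, bounded in $h$, and independent of $n$. By Lemma 3.2(i), it is nondecreasing in $h$. Call its limit $\lambda_\infty$.

Apply Theorem 2.1 to period $j$ with training length $H+t_j$. Every algorithm then has $\mathrm E\mathcal S_j\le(1+o(1))n\lambda_\infty$ as $n\to\infty$, uniformly in $j$ and $H$.

The operators $M$ and $D$ depend continuously on $C$ in trace norm, and $\phi$ is Lipschitz. Hence $\Lambda/n$ is continuous in trace norm. Also $\Pi C\Pi\to C$ in trace norm as the two orthonormal families increase to bases. We can therefore choose $H$, and then $f$ and $e$, independently of $n$, so that $\Lambda(\bar C)\ge(1-\delta/2)n\lambda_\infty$.

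We may take $\bar A=\sqrt3\,n\,C(0,0)$ and $\nu$ independent of $n$. The regret in (i) is then $O(n/\sqrt N)$, which proves the claim. ∎

## H The Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** For the constant kernel $C=K/n$, both $F_C$ and $D$ have the constant kernel $K/(n+KH)$. Thus $D$ has the single nonzero eigenvalue $KT/(n+KH)$, and (6) gives $\Lambda(C)=\Lambda_K$. This value increases with $K$. Lemma 3.2(ii), applied to the constant kernels that are at least $K/n$, gives the lower bound.

For the upper bound, put $K'=K/(1-2n^{-1/2})$. Apply Theorem 3.2(ii) to the kernel $K'/n$, with the single characteristic $\int_0^T|\rho|^2dt$. The resulting market is constant and belongs to $\mathcal M$. By (5),
$$\Lambda_{K'}\le(K'/K)^2\Lambda_K=(1+O(n^{-1/2}))\Lambda_K .$$
Together with $\epsilon=O(n^{-1/4})(1+\Lambda_{K'})$, this proves the theorem. ∎

**Theorem 5.2.** Let $(e_j)_{j\ge0}$ be the orthonormal cosine basis of $L^2[0,T]$, and let $\omega_j=\pi j/T$. Then $\int_0^Tf'^2dt=\sum_j\omega_j^2\langle f,e_j\rangle^2$. Put
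$$\Omega=\sqrt5\,\omega,\qquad w_j=(1-\omega_j^2/\Omega^2)_+,\qquad x_0=\frac{3\pi K}{2n\Omega}\to0 .$$
Since $\Omega T\to\infty$, Riemann sums give
$$nx_0\sum_jw_j\sim KT,\qquad nx_0\sum_j\omega_j^2w_j\sim\omega^2KT,\qquad nx_0\sum_jw_j^2\sim\tfrac45KT. \tag{23}$$
The claimed value is $\frac25x_0KT$.

For the lower bound, let $\Gamma$ have eigenvalues $x_0w_j$. Since $w_j\ge1-\omega_j^2/\Omega^2$, every $\rho\in\mathcal M(K,\omega)$ satisfies
$$\langle\rho,\Gamma\rho\rangle\ge x_0\big(KT-\omega^2KT/\Omega^2\big)=\tfrac45x_0KT .$$
Since $\psi(v)\sim v^2/2$ at zero, (23) gives $n\operatorname{tr}\psi(\Gamma)\sim\frac25x_0KT$. Lemma 3.1 yields $\mathcal S\ge(\frac25-o(1))x_0KT$ uniformly over the class.

For the upper bound, fix $\delta>0$. Construct $x_0'$ and $w_j'$ in the same way from $K'=(1+\delta)K$ and $\omega'=\omega/(1+\delta)$. Let $C$ have eigenfunctions $e_j$ and eigenvalues $x_0'w_j'$. By (23), the characteristics $\int|\rho|^2dt$ and $\int|\rho'|^2dt$ have means asymptotic to $(1+\delta)KT$ and $\omega^2KT/(1+\delta)$.

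The market provided by Theorem 3.2(ii) is a finite cosine sum, and it therefore eventually belongs to $\mathcal M(K,\omega)$. Hence $\mathcal V\le\Lambda(C)+o(1+\Lambda(C))$. By (5) and (23),
$$\Lambda(C)\le\frac n2\sum_j(x_0'w_j')^2\sim(1+\delta)^3\,\tfrac25x_0KT .$$
Since $x_0KT$ is bounded away from zero, letting $\delta\to0$ completes the proof. ∎
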